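# Exact Reconstruction of Convex and Smooth Shapes from the Fewest Low Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many low frequency measurements a box-constrained linear program needs in order to recover a digitized convex shape pixel for pixel. On an $h$-dimensional grid of side $N$, bandwidth $N^{h/(h+2)}$ suffices for every convex set, up to a polylogarithmic factor, and the exponent cannot be lowered. For positively curved $C^2$ bodies the bounds agree up to a constant, so in the plane the number of measurements is proportional to the perimeter. For planar $C^s$ shapes that cross each line boundedly often, the sharp bandwidth in typical position is $N^{2/(s+2)}$ for all $s\ge2$. The upper bounds come from a criterion that gives the bandwidth of an arbitrary binary function up to a factor depending only on the dimension.

## I. Introduction

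Let $u$ be a binary function on a periodic grid of $N^h$ pixels, and suppose its Fourier coefficients are known for $|k|\le d$. Mao [12] proposed to recover $u$ by solving
$$
P_1:\qquad \text{find } u'\quad\text{s.t.}\quad \widehat{u'}(k)=\hat u(k)\ \text{ for }|k|\le d,\qquad 0\le u'\le1 .
$$
Let $D(u)$ be the least integer $d\ge1$ for which $u$ is the only solution. The number of measurements is then of order $D(u)^h$.

In one dimension, [12] shows that $D(u)$ is half the number of jumps of a nonconstant $u$. For shapes in two dimensions it gives experiments and a necessary condition, and notes that no criterion is known. Smoothness does not settle the question, because pixels can lie arbitrarily close to the boundary and every one of them has to be recovered.

### A. Main results

- Every digitized convex set, and every Boolean combination of boundedly many convex sets, satisfies $D(u)\le CN^{h/(h+2)}(\log N)^{h^2}$. No smoothness, curvature or genericity is assumed. See theorem II.7.
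- A positively curved $C^s$ body with $2\le s\le 2h/(h-1)$ satisfies $D(u)\le CN^{h/(h+s)}$. In the plane the same bound holds for every $s\ge2$ on average over translations, and convexity can be relaxed. See theorem II.8 and corollary II.10.
- All these exponents are optimal, and the bounds for smooth shapes are optimal up to the constant. See theorem II.11.
- For every binary function, $D(u)$ is comparable to the bandwidth needed to match its signs *weakly* on each subtorus separately. See theorem II.2, and theorem II.9 for a simpler form in 2D.

Thus convex shapes need $N^{1+o(1)}$ low frequency measurements in 2D and $N^{9/5+o(1)}$ in 3D. The latter is fewer than the number of boundary voxels.

### B. Related works

Exact reconstruction from low frequencies or moments is known when the boundary is an algebraic or trigonometric curve of given degree [8], [15]. Compressed sensing [7] uses frequencies drawn from the whole spectrum. Levinson, Markel and Triantafillou [11] showed that binary $N\times N$ images are distinguished from one another by bandwidth $O(\sqrt N)$ when $N$ is prime, and by bandwidth $O(N/p)$ when $N$ is a higher power of a prime $p$. Their decoders use integer programming and lattice reduction. Here $N$ is arbitrary and uniqueness holds among all grey-level images.

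We know of no earlier sharp bound for digitized convex or smooth shapes. In the plane, the convex hull of the pixels has $O(N^{2/3})$ edges [2], and the method of Beigel, Reingold and Spielman [5] then gives a separating algebraic polynomial of degree $N^{2/3+o(1)}$.

Several of our tools are borrowed. Weak sign representation, and the removal of errors by multiplying with a square, are due to Aspnes, Beigel, Furst and Rudich [4]. We combine halfspaces as in [5], [14]. Lemma A.1 uses the tie-breaking method for multiplier ideals [3], [9]. Lemma A.2 is a variant of a theorem of Martínez [13], which builds on [1], [6]. The lattice point count in theorem II.8 is of the type studied in [2], [10].

### C. Notations and conventions

Let $h\ge2$ and $N\ge3$. Put $\mathbb T^h=\mathbb R^h/\mathbb Z^h$, with fundamental domain $I=[-\frac12,\frac12)^h$. The *pixels* are the points of $G=N^{-1}\mathbb Z^h/\mathbb Z^h$. For $K\subset I$, the function $u_K$ is the indicator of $K$ restricted to the pixels. We write $\sigma=1-2u$.

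A *polynomial of bandwidth $d$* is a real trigonometric polynomial with spectrum in $\{|k|\le d\}$. A pixel $x$ is an *error* of such a polynomial $v$ if $\sigma(x)v(x)\le0$. A function $f$ on $G$ *annihilates bandwidth $d$* if $\sum_G fv=0$ for all $v$ of bandwidth $d$.

The constants in $C$, $c$, $\lesssim$ and $\asymp$ depend only on $h$ and on the parameters $m,s,B$ of the class of shapes under discussion.

### D. Contents

Section II states and explains the results, and section III concludes. Proofs that are not immediate are in the Appendix.

## II. Theory

### A. General reconstruction theory

We start from linear programming duality.

**Lemma II.1** ([12, Theorems II.1 and II.3]). *For an integer $d\ge1$ the following are equivalent:*

1. *$D(u)\le d$.*
2. *No nonzero $f$ with $\sigma f\ge0$ annihilates bandwidth $d$.*
3. *Some polynomial of bandwidth $d$ has no errors.*

A *subtorus* is the image $X\subset\mathbb T^h$ of $x_0+V$, where $x_0$ is a pixel and $V\ne0$ is a rational subspace. Let $w(X)$ be the least integer $d\ge1$ for which some $v$ of bandwidth $d$ satisfies
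$$
\sigma v\ge0\ \text{ on } X\cap G,\qquad v\not\equiv0\ \text{ on }X. \tag{1}
$$
Such a $v$ may vanish at many pixels, even at all of them, and it is unconstrained off $X$. Nevertheless these weak conditions determine $D(u)$.

**Theorem II.2.** *Every binary function satisfies*
$$
\max_X w(X)\ \le\ D(u)\ \le\ (2^{h+2}h)^{h+1}\max_X w(X).
$$

We say that $X$ has *height at most $\delta$* if $V^\perp$ is spanned by integer vectors of length at most $\delta$. It is enough to bound $w(X)$ in terms of the height.

**Lemma II.3.** *Let $d,M\ge1$. Suppose $w(X)\le M\delta$ whenever $\delta\ge d$ and $X$ has height at most $\delta$. Then $D(u)\lesssim M^hd$.*

The preimage of $X$ in $\mathbb R^h$ is a union of parallel affine subspaces. Their nonempty intersections with $I$ are the *sheets* of $X$. If the height is at most $\delta$, these subspaces are at least $1/\delta$ apart, because on any two of them some spanning vector of $V^\perp$ takes values differing by a nonzero integer.

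The next theorem turns approximate classification into exact reconstruction.

**Theorem II.4.** *Let $d,M\ge1$. Suppose that for every $\delta\ge d$ and every subtorus $X$ of height at most $\delta$, some polynomial of bandwidth $M\delta$ has at most $M\delta^{\dim X}$ errors on each sheet of $X$. Then $D(u)\lesssim M^hd$.*

Using the same polynomial for all $X$ gives the following.

**Corollary II.5.** *If a polynomial of bandwidth $d$ has $O(d^{\,j})$ errors in $A\cap I$ for every affine subspace $A$ of dimension $j\ge1$, then $D(u)\lesssim d$.*

### B. Reconstruction of convex shapes

The boundary of a convex set can carry $N^{h-1}$ pixels, which for $h\ge3$ is more than the number of errors we can afford. Pixels can accumulate in this way only inside lattice hyperplanes, and there the problem repeats in lower dimension. The next lemma exploits this.

Fix $L>0$. A set $K$ is *$m$-simple* on a set $Y$ if, in every ball of radius $L$, it agrees on $Y$ with a Boolean combination of at most $m$ halfspaces.

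**Lemma II.6.** *Let $\Gamma$ be a lattice of full rank in $\mathbb R^k$, $k\le h$, and let $Y$ be a subset of a translate of $\Gamma$ lying in a ball of radius $R$. Let $K$ be given by finitely many inequalities $\nu_i\cdot x\le c_i$, where $|\nu_i-\nu|\le\theta$ for some $\nu\in\mathbb R^k$ and $\theta\ge0$. Then $K$ is $O(1)$-simple on $Y$ after deleting at most*
$$
C\,(L/R)^2\,\log^k(2+R/L)\cdot\#\{z\in\Gamma:\ |z|\le R,\ |\nu\cdot z|\le\theta R\}
$$
*points of $Y$. The constants do not depend on $\Gamma$ or on the number of inequalities.*

These local descriptions can be glued into one polynomial, and theorem II.4 then gives our main result.

**Theorem II.7.** *If $K\subset I$ is a Boolean combination of $m$ convex sets, then*
$$
D(u_K)\lesssim N^{h/(h+2)}(\log N)^{h^2}.
$$

### C. Reconstruction of smooth shapes

For $s\ge2$, let $\mathcal O(s,B)$ be the class of sets $K=\{\varphi\le0\}$ such that:

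- $\|\varphi\|_{C^s(\mathbb T^h)}\le B$, with the Hölder norm when $s$ is not an integer;
- there is a compact convex set $\Omega$ in the interior of $I$ such that $\nabla^2\varphi\succeq B^{-1}\mathrm{Id}$ on $\Omega$, and $\varphi\ge B^{-1}$ outside the interior of $\Omega$.

This is a quantitative way of saying that $K$ is convex with positively curved $C^s$ boundary.

**Theorem II.8.** *If $2\le s\le 2h/(h-1)$ and $K\in\mathcal O(s,B)$, then $D(u_K)\lesssim N^{h/(h+s)}$.*

### D. Reconstruction of 2D binary functions

When $h=2$, a proper subtorus is a closed line with a primitive direction $b\in\mathbb Z^2$. It has length $|b|$ and carries $N$ pixels in cyclic order. Let $J(u)$ be the maximum, over all such lines, of the number of jumps of $u$ divided by $|b|$. This is a discrete, worst-case relative of the directional zero-crossing count in [12]. Let $e_d(u)$ be the least number of errors of a polynomial of bandwidth $d$.

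**Theorem II.9.** *Every 2D binary function satisfies*
$$
D(u)\asymp J(u)+\min_{d\ge1}\big(d+\sqrt{e_d(u)}\big).
$$

**Corollary II.10.** *Let $s\ge2$ and $K=\{\varphi\le0\}\subset\mathbb T^2$, where $\|\varphi\|_{C^s}\le B$ and $|\varphi|+|\nabla\varphi|\ge1/B$. Suppose $K$ meets every unit segment in at most $B$ intervals. Then*
$$
\int_{\mathbb T^2}D(u_{K+y})\,dy\lesssim N^{2/(s+2)}.
$$

Indeed, $J\lesssim1$ for every translate. Jackson's theorem gives a polynomial of bandwidth $d$ within $Cd^{-s}$ of $\varphi$. Its errors lie in a set of area $O(d^{-s})$, so the mean of $e_d$ is $O(N^2d^{-s})$. It remains to take $d\asymp N^{2/(s+2)}$.

### E. Optimality

A lower bound for the continuous shape does not pass to its digitization, since the zero set of $v$ is free to move between the pixels. We therefore construct shapes whose oscillations are detected by many well-spread pixels.

**Theorem II.11.** *For each $s\ge2$ there are $B,c>0$ such that, for every $N$, some $K\in\mathcal O(s,B)$ has*
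$$
D(u_K)\ge cN^{h/(h+s)}.
$$
*The same holds with $D(u_K)$ replaced by its mean over all translates of $K$. In both cases one can require $|\varphi|+|\nabla\varphi|\ge1/B$.*

The case $s=2$ shows that the exponent in theorem II.7 is optimal. The general case matches theorem II.8 and corollary II.10.

### F. Discussions

Smoothness alone gives no bound. If the boundary runs along a row of pixels, an arbitrarily small smooth perturbation makes the values in that row alternate. Then $D\gtrsim J\gtrsim N$.

The average in corollary II.10 cannot be dropped when $s>6$. Take a smooth positively curved body whose boundary contains an arc of $x_2=x_1^2$, and let $N=n^2$. The arc carries $\asymp n$ pixels $(i/n,i^2/n^2)$, and arbitrarily small perturbations give them arbitrary values. A linear space realizing all these sign patterns has dimension $\gtrsim n$. Hence some perturbation has $D\gtrsim N^{1/4}$.

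## III. Conclusion

The bandwidth at which $(P_1)$ recovers all digitized convex sets is $N^{h/(h+2)+o(1)}$. For the classes of smooth shapes above, the bandwidth is determined up to a constant.

We do not know whether the logarithms in theorem II.7 can be removed, or what the worst-case exponent is for $s>2h/(h-1)$. Our results also concern exact data. A positive noise tolerance follows from [12], but our proofs do not show that it is polynomial in $1/N$.

## Appendix: Proofs

### 1. Two algebraic lemmas

An algebraic set is *defined in degree $\delta$* if it is the common zero set of polynomials of degree at most $\delta$. In this part $\delta$ is a positive integer.

**Lemma A.1.** *Let $T$ be a finite nonempty subset of an algebraic set $Z\subset\mathbb C^h$ defined in degree $\delta$. There exist a set $Z'\subset Z$ defined in degree $h\delta$, an irreducible component $W$ of $Z'$, and a polynomial $R$ of degree at most $h\delta$ with the following property. The set $T\setminus\{R=0\}$ is nonempty, lies in $W$, and meets no other component of $Z'$.*

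*Proof.* If $Z=\mathbb C^h$, take $Z'=W=Z$ and $R=1$. Assume $Z\neq\mathbb C^h$.

Consider formal sums $\Delta=\sum c_i[g_i]$, with nonzero polynomials $g_i$ and rational $c_i\ge0$. Put $|\Delta|=\sum c_i\deg g_i$. Let $\mathcal N(\Delta)$ be the set of points near which $\prod|g_i|^{-2c_i}$ is not integrable. This is the zero set of the multiplier ideal of $\Delta$. We use two standard facts.

**(a)** $\mathcal N(\Delta)$ is defined in degree $\lfloor|\Delta|\rfloor$. This is the global generation consequence of Nadel vanishing, applied on $\mathbb P^h$ [9, Proposition 9.4.26].

**(b)** For fixed $g_i$ there are finitely many irreducible sets $W_e$ and integers $a_{ei}\ge0$, $b_e\ge1$ such that, for all choices of the $c_i$,
$$
\mathcal N(\Delta)=\bigcup\Big\{W_e:\ \sum_i c_ia_{ei}\ge b_e\Big\}.
$$
Moreover $a_{ei}>0$ exactly when $g_i$ vanishes on $W_e$. This is read off from a log resolution [9, §§9.2–9.3].

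Take $h+1$ general linear combinations of the equations of $Z$, each with coefficient $h/(h+1)$. By Bertini's theorem they have simple normal crossings off $Z$, so the product is locally integrable there. Near $p\in Z$ the product is at least a multiple of $|z-p|^{-2h}$. Thus $Z=\mathcal N(\Delta)$ for some $\Delta$ with $|\Delta|\le h\delta$.

Among all sets $\mathcal N(\Delta)$ with $|\Delta|<h\delta+1$ and $T\subset\mathcal N(\Delta)\subset Z$, choose a minimal one, $Z'=\mathcal N(\Delta)$. By (a) it is defined in degree $h\delta$. By (b) we can scale $\Delta$ down until $\mathcal N(t\Delta)\ne Z'$ for all $t<1$. Then some component $W$ of $Z'$ is contained in none of the sets $\mathcal N(t\Delta)$, $t<1$.

Choose $g$ vanishing on the other components of $Z'$ but not on $W$, and apply (b) with $g$ added to the list. For small rational $\eta>0$ we have $\mathcal N(\Delta+\eta[g])=Z'$ and $|\Delta+\eta[g]|<h\delta+1$.

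Put $\Delta'=t\Delta+\eta[g]$, with rational $t<1$ close to $1$. Each other component of $Z'$ is a set $W_e$ satisfying the inequality in (b) for $\Delta$. Since $g$ vanishes on it, it still satisfies the inequality for $\Delta'$. On the other hand $W\not\subset\mathcal N(\Delta')$, because $\mathcal N(\Delta')$ agrees with $\mathcal N(t\Delta)$ off $\{g=0\}$.

So $\mathcal N(\Delta')$ is a proper subset of $Z'$ containing all the other components. By minimality it misses a point $p\in T$. By (a), some $R$ of degree at most $h\delta$ vanishes on $\mathcal N(\Delta')$ but not at $p$. ∎

We now work in $(\mathbb C^*)^h$. A *coset* means a translate of a connected algebraic subgroup, possibly a point. For an irreducible variety $U$, let $\widehat U$ be the common zero set of the polynomials of degree at most $\delta$ that vanish on $U$. Call $p\in U$ *plain* if $U$ is the only component of $\widehat U$ through $p$. This notion commutes with translations and with field automorphisms of $\mathbb C$.

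**Lemma A.2** (compare [13, Theorem 3.4 in the arXiv version]). *If an irreducible variety $W$ is not a coset, some polynomial of degree at most $2^{h+2}\delta$ vanishes at all plain torsion points of $W$, but not on $W$.*

*Proof.* Consider pairs $(F,U)$, where $F(z)=gz^e$ coordinatewise with $e\in\{1,2\}$, the variety $U$ is irreducible, and $F(W)\not\subset U$. Suppose $F(W)$ contains a plain point of $U$. Then $F(W)\not\subset\widehat U$ by irreducibility. Hence some polynomial of degree at most $2\delta$ vanishes on $F^{-1}(U)$ but not on $W$.

By multiplying such polynomials, it suffices to find at most $2^{h+1}$ pairs such that each plain torsion point of $W$ is sent to a plain point by one of them.

If some automorphism $\gamma$ of $\mathbb C$ fixes all roots of unity and moves $W$, the single pair $(\mathrm{id},W^\gamma)$ works. Otherwise $W$ is defined over a cyclotomic field.

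Let $S$ be the stabilizer of $W$, and let $\pi:(\mathbb C^*)^h\to(\mathbb C^*)^r$ be a surjective monomial map with kernel $S$. Then $W=\pi^{-1}(V)$, where $V$ is irreducible, has trivial stabilizer, and is not a coset. After translating $W$ by a torsion point, we may assume that $V$ is defined over $\mathbb Q(\zeta_n)$, with $n$ minimal among all torsion translates of $V$. Then $n$ is odd or divisible by $4$. Let $\alpha$ be the automorphism $\zeta_n\mapsto\zeta_n^2$ in the first case, and $\zeta_n\mapsto-\zeta_n$ in the second.

Let $p$ be a plain torsion point, $q=\pi(p)$ and $l=\operatorname{lcm}(n,\operatorname{ord}q)$. We find an automorphism $\gamma$ of $\mathbb C$, a vector $\eta\in\{\pm1\}^r$ and $e\in\{1,2\}$ such that
$$
\gamma(q)=\eta q^e,\qquad \eta\,[e]V\not\subset V^\gamma, \tag{2}
$$
where $[e]$ is the $e$-th power map.

*Case 1: $4\mid l$ and $l/n$ is even.* Take $\gamma(\zeta_l)=-\zeta_l$ and $e=1$. Then $\gamma$ fixes $\zeta_n$, so $V^\gamma=V$. It is nontrivial on $\mathbb Q(\zeta_l)=\mathbb Q(\zeta_n,q)$, so $\eta\ne1$. Since the stabilizer is trivial, $\eta V\not\subset V$.

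*Case 2: $4\mid l$ and $l/n$ is odd.* Take the same $\gamma$ and $e$. Now $4\mid n$ and $V^\gamma=V^\alpha$. Choose $\xi\in\{1,\zeta_n\}^r$ with $\alpha(\xi)=\eta\xi$. If $\eta V\subset V^\alpha$, the two varieties are equal, and so $(\xi V)^\alpha=\xi V$. Then $\xi V$ is defined over $\mathbb Q(\zeta_{n/2})$, contradicting minimality.

*Case 3: $4\nmid l$.* Now $n$ is odd. Let $\gamma$ square the roots of unity of odd order in $\mathbb Q(\zeta_l)$, and take $e=2$. Suppose $[2]V\subset\eta V^\alpha$. Iterating gives $[2^i]V\subset\eta V^{\alpha^i}$. So $U=\eta V$ satisfies $[M]U\subset U$ for some $M\ge2$.

This is impossible because $U$ is not a coset. Indeed, take a Laurent polynomial vanishing on $U$ but not on the smallest coset containing $U$. After merging terms, it is nonzero and no ratio of two of its monomials is constant on $U$. Pick $z\in U$ at which these monomials have distinct moduli. For large $i$ one term dominates at $z^{M^i}\in U$, a contradiction.

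This proves (2). Fix a lift $\tilde\eta$ under $\pi$ of each $\eta$, and put $F(z)=\tilde\eta z^e$. Then $F(W)\not\subset W^\gamma$ and $F(p)\in S\gamma(p)$. The point $\gamma(p)$ is plain in $W^\gamma$, and $S$ stabilizes $W^\gamma=\pi^{-1}(V^\gamma)$. So $F(p)$ is plain in $W^\gamma$. For a given $n$ only two of the three cases occur, which gives at most $2^{r+1}$ pairs. ∎

### 2. Proof of theorem II.2

The first inequality follows from lemma II.1. For the second, put $d=\max_X w(X)$, $\delta_i=(2^{h+2}h)^id$ and $D^*=\delta_{h+1}$. Identify $x\in\mathbb T^h$ with $(e^{2\pi ix_1},\dots,e^{2\pi ix_h})$, so that pixels become torsion points.

Suppose $D(u)>D^*$. For $i=0,\dots,h+1$ we construct a function $f_i\ne0$ and an algebraic set $Z_i\supset\operatorname{supp}f_i$ such that:

- $\sigma f_i\ge0$, and $f_i$ annihilates bandwidth $D^*-\delta_i$;
- $Z_i$ is defined in degree $\delta_i$, and has dimension at most $h-i$ at every point of $\operatorname{supp}f_i$.

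For $i=h+1$ this is absurd. Lemma II.1 supplies $f_0$, and we take $Z_0=\mathbb C^h$.

Given $f_i$ and $Z_i$ with $i\le h$, apply lemma A.1 to $\operatorname{supp}f_i\subset Z_i$, and put $f_{i+1}=|R|^2f_i$. This function is nonzero and satisfies $\sigma f_{i+1}\ge0$. It annihilates bandwidth
$$
D^*-(2h+1)\delta_i\ \ge\ \max(d,\ D^*-\delta_{i+1}).
$$
Its support $T'$ lies in $W$ and in no other component of $Z'$, and $\dim W\le h-i$.

It now suffices to find a polynomial $Q$ of degree at most $\delta_{i+1}$ that vanishes on $T'$ but not on $W$. Then $Z_{i+1}=Z'\cap\{Q=0\}$ has the required properties. We restrict $W$ to $(\mathbb C^*)^h$ and distinguish three cases.

*$W$ is a point.* Then $\sum f_{i+1}\ne0$, which is impossible.

*$W$ is a coset of positive dimension.* It meets $\mathbb T^h$ in a subtorus $X\supset T'$. Take $v$ of bandwidth $d$ satisfying (1). All terms of $\sum f_{i+1}v=0$ are nonnegative, so $v$ vanishes on $T'$. Take $Q=(z_1\cdots z_h)^dv$, which has degree at most $2hd$.

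*$W$ is not a coset.* For the degree $h\delta_i$ we have $\widehat W\subset Z'$, so the points of $T'$ are plain. Lemma A.2 supplies $Q$. ∎

### 3. Proof of lemma II.3

Let $X$ be the image of $x_0+V$. Put $\delta_i=(2M)^id$, and let $\Lambda_i$ be the span of the integer vectors of $V^\perp$ of length at most $\delta_i$. Since $\dim V^\perp<h$, we have $\Lambda_i=\Lambda_{i+1}$ for some $0\le i<h$.

The image $X'$ of $x_0+\Lambda_i^\perp$ contains $X$ and has height at most $\delta_i$. So some $v$ of bandwidth $\delta_{i+1}/2$ satisfies (1) on $X'$. Two frequencies of $v$ are congruent modulo $V^\perp$ exactly when they are congruent modulo $\Lambda_i$. Hence $v\not\equiv0$ on $X$ as well.

Thus $w(X)\le\delta_h$ for all $X$, and theorem II.2 applies. ∎

### 4. Proof of theorem II.4

Let $\delta\ge d$, and let $X$ have dimension $j$, height at most $\delta$, and $n$ sheets. Let $\delta'\ge\delta$.

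Each of the $n$ affine subspaces contains a unit $j$-ball centred in $I$, and the subspaces are $1/\delta$-separated. So these balls together contain a $1/\delta'$-separated set of $\gtrsim n\delta'^j$ points. A fixed proportion of the points lie in one cube of side $1/2$, and these remain separated in $\mathbb T^h$.

Polynomials of bandwidth $C\delta'$ interpolate arbitrary values on such a set. Indeed, for an integer $l\asymp\delta'$ with $l/\delta'$ large enough, the translates of
$$
\prod_i\Big(\frac{\sin\pi lx_i}{l\sin\pi x_i}\Big)^{2h}
$$
give a diagonally dominant matrix. So the restrictions to $X$ of the polynomials of bandwidth $C\delta'$ form a space of dimension $\gtrsim n\delta'^j$.

For $\delta'=C'M\delta$ this dimension exceeds $nM\delta^j$, which bounds the number of errors on $X$ of the given polynomial $v$. Hence some $Q$ of bandwidth $O(M\delta)$ vanishes at all these errors but not identically on $X$.

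If $v\not\equiv0$ on $X$, then $Q^2v$ satisfies (1), by analyticity. Otherwise every pixel of $X$ is an error, and $Q$ satisfies (1). So $w(X)\lesssim M\delta$, and lemma II.3 applies. ∎

### 5. Proof of lemma II.6

We use three standard facts about a compact symmetric convex set $S\subset\mathbb R^k$ [16, Chapter 3]:

1. $\#(\Gamma\cap CS)\lesssim\#(\Gamma\cap S)$.
2. $\#(\Gamma\cap S)\gtrsim\operatorname{vol}S/\det\Gamma$.
3. If $\Gamma\cap S$ spans $\mathbb R^k$, then $\#(\Gamma\cap S)\lesssim\operatorname{vol}S/\det\Gamma$.

Write $n$ for the lattice point count in the statement, and put $\lambda=\log(2+R/L)$. We use induction on $k$. If $k\le1$ or $\theta=0$, or if there are no inequalities, nothing has to be deleted.

*Reduction to a graph.* We may assume $|\nu|=1$ and $\theta\le\frac12$. If $|\nu|\ge2\theta$, this follows by rescaling the inequalities. If $|\nu|<2\theta$, then $n\gtrsim\#\{z\in\Gamma:|z|\le R\}$ by fact 1. Inequalities with $\nu_i=0$ are vacuous or make $K$ empty. We normalize the others and split them into $O(1)$ groups, each with normals within $\frac12$ of a unit vector. Each group is then treated separately.

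Choose coordinates $x=(x',x'')\in\mathbb R^{k-1}\times\mathbb R$ with $\nu=(0,-1)$. Then $K=\{x''\ge g(x')\}$, where $g$ is a maximum of affine functions with slopes of norm at most $2\theta$. Fact 2 gives
$$
n\gtrsim\theta R^k/\det\Gamma. \tag{3}
$$

*Variation of the slopes.* Let $Q_0\subset\mathbb R^{k-1}$ be a half-open cube of side $3R$ containing the projection of $Y$. Consider a dyadic subcube $Q$ with centre $c$ and side $r$. Let $\ell_Q$ be an affine piece of $g$ attaining the maximum at $c$, and let $p_Q$ be its slope. Let $\theta_Q$ be the diameter of the set of slopes of the pieces that attain the maximum somewhere on $Q$. Then $0\le g-\ell_Q\le k\theta_Qr$ on $Q$. We claim that
$$
\sum_{Q\text{ of side }r}\theta_Q\lesssim\theta\,(R/r)^{k-2}. \tag{4}
$$

Put $A_i=g(c+2kre_i)+g(c-2kre_i)-2g(c)$. The convex function $g-\ell_Q$ is nonnegative and vanishes at $c$. So it is at most $\max_iA_i$ on the convex hull of the points $c\pm2kre_i$. This hull contains the $r$-neighbourhood of $Q$, and therefore $\theta_Q\le2\max_iA_i/r$. Along a row of cubes in direction $e_i$, the sum of the $A_i$ telescopes to $O(\theta r)$. There are $O((R/r)^{k-2})$ rows, which proves (4).

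*Stopping rule.* Define
$$
Y_Q=\{x\in Y:\ x'\in Q,\ 0\le x''-\ell_Q(x')\le k\theta_Qr\},
$$
$$
S_Q=\{z:\ |z'|_\infty\le r,\ |z''-p_Q\cdot z'|\le k\theta_Qr\},\qquad n_Q=\#(\Gamma\cap S_Q).
$$
At the points of $Y\setminus Y_Q$ above $Q$, the set $K$ agrees with a halfspace. Differences of points of $Y_Q$ lie in $\Gamma\cap S_Q$.

Starting from $Q_0$, subdivide $Q$ as long as $r>L$ and $\Gamma\cap S_Q$ spans $\mathbb R^k$. For a terminal cube $Q$, the set $K$ becomes $O(1)$-simple on $Y_Q$ after deleting
$$
\lesssim\lambda^{k-1}(L/r)^2\,n_Q \tag{5}
$$
points. If $r\le L$, we delete all of $Y_Q$. Otherwise $Y_Q$ lies in a translate of the proper subspace spanned by $\Gamma\cap S_Q$, and in a ball of radius $O(r)$. Above $Q$, the set $K$ is given by inequalities with normals within $\theta_Q$ of $(p_Q,-1)$. Restricting to the subspace projects these vectors and does not increase their distances. The induction hypothesis and fact 1 now give (5).

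Terminal cubes other than $Q_0$ have side greater than $L/2$. So a ball of radius $L$ meets $O(1)$ of the prisms $Q\times\mathbb R$. Each prism, and each set $Y_Q$ within $Y$, is cut out by $O(1)$ halfspaces. Hence $K$ is $O(1)$-simple on the remaining points.

*Counting the deleted points.* If $Q_0$ is terminal, then $n_{Q_0}\lesssim n$ by fact 1, and (5) suffices. Otherwise each terminal $Q$ has a parent $P$ for which $\Gamma\cap S_P$ spans. Since $\theta_Q\le\theta_P$ and $|p_Q-p_P|\le\theta_P$, we have $S_Q\subset S_P$. Fact 3 gives $n_Q\lesssim\theta_Pr^k/\det\Gamma$.

By (3), (4) and (5), the terminal cubes of one generation contribute
$$
\lesssim\lambda^{k-1}L^2\theta R^{k-2}/\det\Gamma\ \lesssim\ \lambda^{k-1}(L/R)^2n .
$$
There are $O(\lambda)$ generations. ∎

### 6. Proof of theorem II.7

We verify the hypothesis of theorem II.4 with $d=N^{h/(h+2)}$ and $M=C\log^hN$. Let $\delta\ge d$, and let $X$ have dimension $j$ and height at most $\delta$. We may assume $\delta\le N$, since bandwidth $hN$ represents every function on $G$. Put $L=1/(4\delta)$.

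*Deleting pixels.* On each sheet, replace each of the $m$ convex sets by the convex hull of its pixels in that sheet. Apply lemma II.6 with unit normals, $\nu=0$, $\theta=1$ and $R=\sqrt h$. The number of pixels deleted from the sheet is
$$
\lesssim\delta^{-2}N^j\log^hN\le\delta^j\log^hN,
$$
because $\delta\ge N^{j/(j+2)}$. It remains to find a polynomial of bandwidth $O(\delta\log^2N)$ with no errors at the other pixels of $X$. Let $Y\subset\mathbb R^h$ be their periodic lift.

*Local polynomials.* For $y\in Y$, the ball $B(y,L)$ meets only one of the parallel subspaces and at most $2^h$ translates of $I$. So for $x\in Y\cap B(y,L)$,
$$
\sigma(x)=\beta\big(\operatorname{sgn}\ell_1(z),\dots,\operatorname{sgn}\ell_q(z)\big),\qquad z=N(x-y)\in\mathbb Z^h,
$$
where $1\le q\lesssim1$, the $\ell_i$ are affine, and $\beta$ takes values $\pm1$. We may take $|\ell_i|\ge1$ at these points, with coefficients bounded by $N^C$. To see this, take a basic solution of the inequalities $\pm\ell_i(z)\ge1$ and apply Cramer's rule.

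Choose $n\lesssim\log N$ such that all these values $|\ell_i(z)|$ are at most $2^n$. Set
$$
F(t)=\prod_{a=0}^n(t+2^a)^{2q},\qquad P_y(x)=\sum_{\epsilon\in\{\pm1\}^q}\beta(\epsilon)\prod_{i=1}^qF(\epsilon_i\ell_i(z)).
$$
For $1\le t\le2^n$ we have $F(t)\ge1$ and $0\le F(-t)\le9^{-q}F(t)$, since some $2^a$ is within a factor $2$ of $t$. So the term with the correct signs dominates, and $\sigma P_y\ge\frac12$ on $Y\cap B(y,L)$. For all $x$,
$$
|P_y(x)|\le e^{C\log^2N}\,(1+|x-y|/L)^{C\log N}. \tag{6}
$$
We make these choices periodically in $y$.

*Gluing.* Let $n'=\lceil C'\log^2N\rceil$ with $C'$ large, and write $\operatorname{sinc}t=t^{-1}\sin t$. Define
$$
\psi(x)=\prod_{i=1}^h\operatorname{sinc}^{2n'}\!\big(2\sqrt h\,x_i/L\big),\qquad v(x)=\sum_{y\in Y}P_y(x)\,\psi(x-y).
$$
Multiplication by a polynomial does not enlarge the support of a Fourier transform. By Poisson summation, $v$ is therefore a polynomial of bandwidth $O(n'/L)=O(\delta\log^2N)$.

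Let $x\in Y$. The term $y=x$ contributes at least $\frac12$ to $\sigma(x)v(x)$, and the other terms with $|x-y|\le L$ contribute nonnegatively. For $|x-y|>L$ we have $\psi(x-y)\le(2|x-y|/L)^{-2n'}$. By (6), these terms sum in absolute value to at most
$$
\sum_{a\ge0}C(2^aN)^h\,e^{C\log^2N}\,2^{(a+2)C\log N}\,2^{-2n'(a+1)}<\tfrac12 .
$$
Hence $\sigma v>0$ on $Y$. ∎

### 7. Proof of theorem II.8

We may assume that $N$ is large. Let $d=\lceil N^{h/(h+s)}\rceil$. Jackson's theorem gives $v$ of bandwidth $d$ with $|v-\varphi|\le\varepsilon=Cd^{-s}$. By corollary II.5, it suffices to show that
$$
\Sigma=\{x\in A\cap I:|\varphi(x)|\le\varepsilon\}
$$
contains $O(d^j)$ pixels for every affine subspace $A$ of dimension $j\ge1$. Put $r=\sqrt\varepsilon$. Since $Nr\lesssim d$, a ball of radius $O(r)$ in $A$ contains $O(d^j)$ pixels.

Suppose $\Sigma\ne\emptyset$. Then $\varphi$ attains its minimum over $A\cap\Omega$ at a point $x_A$ interior to $\Omega$. With gradients taken along $A$, we have on $A\cap\Omega$
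$$
|\nabla\varphi(x)|^2\asymp|x-x_A|^2\asymp\varphi(x)-\varphi(x_A).
$$
Put $\rho^2=\varepsilon-\varphi(x_A)$. If $\rho\le2r$, then $\Sigma$ lies in a ball of radius $O(r)$ and we are done. Otherwise $|\nabla\varphi|\asymp\rho$ on $\Sigma$.

Choose a maximal $C_1r$-separated subset $\{x_i\}$ of $\Sigma$, with $C_1$ large, and let $\nu_i$ be the unit gradient at $x_i$. For $i\ne l$, uniform convexity gives
$$
\nabla\varphi(x_i)\cdot(x_l-x_i)\le2\varepsilon-c|x_l-x_i|^2\le-\tfrac c2|x_l-x_i|^2.
$$
Normalizing and adding the symmetric inequality yields $|\nu_i-\nu_l|\gtrsim r/\rho$. So there are $O(r^{1-j})$ points $x_i$. This settles the case $j=1$.

Let $j\ge2$. If two pixels of $\Sigma\cap B(x_i,C_1r)$ differ by $z/N\ne0$, then $|z|\lesssim Nr$, and Taylor's formula gives $|\nu_i\cdot z|\lesssim N\varepsilon/\rho$. For fixed $z$ this confines $\nu_i$ to an equatorial band of width $\asymp N\varepsilon/(\rho|z|)\gtrsim r/\rho$. The number of $\nu_i$ in that band is
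$$
\lesssim\Big(\frac\rho r\Big)^{j-1}\frac{N\varepsilon}{\rho|z|}\lesssim r^{1-j}\frac{N\varepsilon}{|z|}.
$$
The sum of $1/|z|$ over integer vectors parallel to $A$ with $0<|z|\lesssim Nr$ is $O((Nr)^{j-1})$. Hence $\Sigma$ contains
$$
\lesssim r^{1-j}+N^j\varepsilon\lesssim d^{s(j-1)/2}+N^jd^{-s}
$$
pixels. The first term is at most $d^j$ because $s\le2h/(h-1)\le2j/(j-1)$. The second is at most $d^j$ because $(N/d)^j\le(N/d)^h\le d^s$. ∎

### 8. Proof of theorem II.9

A polynomial of bandwidth $D(u)$ without errors restricts, on a line of direction $b$, to a nonzero trigonometric polynomial of degree at most $D(u)|b|$. So $J(u)\le2D(u)$. Since also $e_{D(u)}(u)=0$, the lower bound follows.

Let $d$ denote the right side of the theorem. Take a polynomial attaining the minimum, and multiply it by the square of a nonzero polynomial of bandwidth $O(d)$ vanishing at its errors. As in the proof of theorem II.4, this gives $w(\mathbb T^2)\lesssim d$.

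Now let $X=\{x_0+tb\}$ have height at most $\delta$, where $\delta\ge d$. Then $|b|\le\delta$. If $u$ has $2n$ jumps on $X$, a trigonometric polynomial in $t$ of degree $n$ has the correct sign at all pixels of $X$ [12, Lemma II.4].

For each integer $l$ with $|l|\le n$, choose $k_l\in\mathbb Z^2$ with $k_l\cdot b=l$, $k_{-l}=-k_l$ and $|k_l|\le|l|/|b|+|b|$. Replacing $e^{2\pi ilt}$ by $e^{2\pi ik_l\cdot(x-x_0)}$ shows that $w(X)\lesssim J(u)+\delta\lesssim\delta$. Lemma II.3 completes the proof. ∎

### 9. Proof of theorem II.11

We may assume that $N$ is large. Put $d=\lfloor N^{h/(h+s)}\rfloor$ and $\varepsilon=c_0d^{-s}$, with $c_0$ small. Then
$$
N^h\varepsilon\asymp d^h,\qquad\varepsilon/d=o(1/N).
$$
We construct a random shape for which $\mathbb E\,D\gtrsim d$ in every fixed position of the grid. Both assertions follow by averaging.

*The shapes.* Use the coordinates $\tau_i=\tan\pi x_i$, and write $\tau=(\tau',\tau_h)$. Let $\rho=1/10$ and $\kappa=10^{-4}/h$. Choose $(a,b)$ uniformly in $[-\kappa,\kappa]^{h-1}\times[-\kappa,\kappa]$, and set
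$$
t(x)=|\tau|^2-\rho^2+a\cdot\tau'+b .
$$
Divide the cube $U=[0,\rho/2h)^{h-1}$ into $d^{h-1}$ equal subcubes $Q$. Let $\chi_Q$ be rescaled copies of a fixed smooth bump, supported in $Q$ and equal to $1$ on the concentric cube of half the side. With independent uniform signs $\epsilon_Q$, put
$$
\varphi=t+2\varepsilon\sum_Q\epsilon_Q\chi_Q(\tau').
$$
On $|x|\le2\rho$ the perturbation has $C^s$ norm $O(c_0)$. For small $c_0$, the function $\varphi$ is uniformly convex on $|x|\le\rho$, and it exceeds $\rho^2$ on $\rho\le|x|\le2\rho$. In this annulus we interpolate to the constant $1$ with a fixed cutoff. Then $K=\{\varphi\le0\}$ lies in $\mathcal O(s,B)$ and $|\varphi|+|\nabla\varphi|\ge1/B$, with $B$ independent of $N$.

*Cells.* The map $x\mapsto(\tau',t)$ sends the region $\{\tau'\in U,\ \tau_h>0,\ |t|<\varepsilon\}$ bijectively onto the box $U\times(-\varepsilon,\varepsilon)$, and its inverse is uniformly Lipschitz. Cut the box into $d^h$ equal *cells*, each the product of some $Q$ with an interval of length $2\varepsilon/d$.

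Call a pixel of the region *good* if its $\tau'$ lies in the half-size cube of its $Q$. At a good pixel, $\sigma=\epsilon_Q$. Let $n_\omega$ be the number of good pixels in the cell $\omega$. These numbers depend only on $(a,b)$.

*First moment.* Since $N/d\to\infty$, there are $\gtrsim N^h$ pixels with $\tau'$ in a half-size cube, $\tau_h>0$ and $\big||\tau|^2-\rho^2\big|\le\kappa/4$. Given $a$, each of them is good with probability $\varepsilon/\kappa$. No pixel is good with larger probability. Hence $\mathbb E\sum n_\omega\asymp d^h$.

*Second moment.* Distinct pixels $x,y$ in the same cell satisfy
$$
1/N\le|x-y|\lesssim|\tau'(x)-\tau'(y)|+\varepsilon/d,
$$
and therefore $|x-y|\lesssim|\tau'(x)-\tau'(y)|\lesssim1/d$. For such a pair, the event $|t(x)-t(y)|\le2\varepsilon/d$ depends only on $a$, and has probability $\lesssim\varepsilon/(d|x-y|)$. Given $a$, the event $|t(x)|<\varepsilon$ has probability $O(\varepsilon)$. Thus
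$$
\mathbb E\sum n_\omega(n_\omega-1)\lesssim N^h\varepsilon\sum_{\substack{z\in\mathbb Z^h\\0<|z|\lesssim N/d}}\frac{\varepsilon N}{d|z|}\lesssim N^h\varepsilon^2(N/d)^h\lesssim d^h.
$$
By the Cauchy–Schwarz inequality, the expected number of cells containing a good pixel is at least $c_1d^h$.

*Sign changes.* Group the cells into *blocks* of $M=\lceil4/c_1\rceil$ consecutive cells in the direction $\tau_1$, allowing a shorter block at the end of each row. There are at most $c_1d^h/2$ blocks. So in expectation $\gtrsim d^h$ blocks have good pixels in two different cells.

Two such cells lie over different cubes $Q$, so their signs differ with probability $\frac12$. Let $H$ be the number of blocks containing pixels of both values. Then $\mathbb EH\gtrsim d^h$.

*The degree bound.* Let $v$ have bandwidth $D=D(u_K)$ and no errors. It has a zero in each of these $H$ blocks. The function $p(\tau)=v(x)\prod_i(1+\tau_i^2)^D$ is a nonzero polynomial of degree at most $2hD$. The product $p(\tau',\tau_h)\,p(\tau',-\tau_h)$ is even in $\tau_h$. So it is a nonzero polynomial in $(\tau',t)$, of degree at most $4hD$, and it vanishes wherever $v$ does.

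By Wongkew's bound on tubular neighbourhoods [17], the zero set of a nonzero real polynomial of degree $n$ meets $O(nd^{h-1})$ of the $d^h$ equal cells of a box. Hence $H\lesssim Dd^{h-1}$, and $\mathbb E\,D\gtrsim d$. ∎
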